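# Relaxation rates in the thermodynamical limit of a car-sharing model with reservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field equations of a car-sharing system with parking space reservation and unbounded capacities. Users arrive at rate $\lambda$, trips end at rate $\mu$, and $\beta$ is the equilibrium probability that a station has a car. Fayolle and Fricker gave the relaxation rate $\min(\mu,c)$, where $c=\lambda(1-\sqrt\beta)^2$. We prove that, for every initial law with finite positive mean, the rate in total variation is at least $\min(m\mu,\sigma)$. Here $m\ge2$ is the first order at which the factorial moments of the initial reservations differ from Poisson ones, and $\sigma\le c$ is an explicit function of the radius of convergence $\zeta$ of the initial generating function. This is the exact rate, except possibly when $\zeta=1/\beta$ and $m\mu>c$, a case that contains the equilibrium itself. When $\zeta>\beta^{-1/2}$, the distance to equilibrium is $O(e^{-m\mu t}+t^{-3/2}e^{-ct})$, which improves the earlier estimate for all parameters. For regularly varying tails we obtain an explicit non-exponential equivalent, so the earlier estimate needs a tail assumption.

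## 1 Introduction

This paper determines how fast a typical station of a large car-sharing network forgets its initial law. In the thermodynamical limit, the station follows a nonlinear Markov process [3, 8]. For unbounded capacities, Fayolle and Fricker [6, Theorem 2.3] obtained existence, uniqueness and convergence to a product-form equilibrium. When all particles are initially reservations, they also state that the probability $b(t)$ of finding a car satisfies

$$b(t)=\beta+O(e^{-vt}),\qquad v=\min(\mu,c),\qquad c=\lambda(1-\sqrt\beta)^2, \tag{1.1}$$

and they interpret $1/v$ as the relaxation time. We know of no sharper result for this model.

We show that for a finitely supported initial law the exact rate is $\min(m\mu,c)$, with an explicit $m\ge2$. The term $e^{-\mu t}$ suggested by the travel times is cancelled by the conservation of the number of cars. For general initial laws, the tail can slow the convergence down, and we compute its effect.

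The closest other results concern the model without travel times, which is the mean-field zero-range process. Graham [9] bounded its exponential rate from below for a flat start, and remarked that exponential decay requires geometric tails. Cao and Jabin [5] proved a stretched-exponential bound for more general data. Rybko and Shlosman [12] proved convergence for closed networks of single servers by a self-averaging argument, which is close in spirit to our Lemma 3.1. For linear queues, the order $t^{-3/2}e^{-ct}$ is classical [1], and relaxation times of open tandems were studied by Blanc [2].

From Cañizo and Lods [4], who worked on the Becker–Döring equations, we borrow the idea of transferring a spectral gap from a symmetric $\ell^2$ setting to weighted $\ell^1$ spaces. The general method is in [10], and polynomial upper bounds for those equations are in [11].

### 1.1 The particle model

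There are $N$ stations and $M_N$ particles, each of which is a parked car or a reservation. Users reach each station at rate $\lambda>0$. A user who finds a car takes it and reserves a space at a uniformly chosen station. The reservation becomes a parked car after an exponential time of parameter $\mu>0$. We consider the limit $N\to\infty$ with $M_N/N\to U\in(0,\infty)$.

### 1.2 The limiting station as a tandem

In this limit a station consists of two queues in series. The reservations $R(t)$ form an infinite-server queue with service rate $\mu$ and Poisson input of intensity $\lambda b(t)$. Its output feeds the cars $V(t)$, a single-server queue with service rate $\lambda$. The nonlinearity is the condition $b(t)=\mathbb P(V(t)>0)$.

### 1.3 Main outcomes

- Section 2 states the main theorem: a formula for the relaxation rate, with its exceptional cases, and finer asymptotics in three regimes.
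- Section 3 gives the proof.
- Section 4 compares the theorem with (1.1).
- The Appendix contains a lemma on linear equations with converging coefficients.

## 2 Relaxation in the unbounded capacity case

### 2.1 Mean-field equations

Let $\Lambda$ be the set of probability measures on $\mathbb N^2$ under which $j+k$ has mean $U$. The law $\vec\alpha(t)\in\Lambda$ of $(R(t),V(t))$ solves

$$\alpha_{j,k}'=\lambda b\,(\alpha_{j-1,k}-\alpha_{j,k})+\mu\big((j+1)\alpha_{j+1,k-1}-j\alpha_{j,k}\big)+\lambda\big(\alpha_{j,k+1}-\mathbf 1_{\{k>0\}}\alpha_{j,k}\big), \tag{2.1}$$

where $b(t)=1-\sum_j\alpha_{j,0}(t)$ and terms with a negative index vanish. For $F(x,z,t)=\mathbb E[x^{R(t)}z^{V(t)}]$, this reads, as in [6],

$$\partial_tF=\lambda b(t)(x-1)F+\mu(z-x)\,\partial_xF-\lambda\Big(1-\frac1z\Big)\big(F-F(x,0,t)\big). \tag{2.2}$$

Put $\rho=\lambda/\mu$. The equilibrium $\vec\pi$ is given by

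$$\pi_{j,k}=e^{-\rho\beta}\frac{(\rho\beta)^j}{j!}(1-\beta)\beta^k,$$

where $\beta$ is the unique root in $(0,1)$ of $U=\rho\beta+\beta/(1-\beta)$.

### 2.2 Results

Define

$$\Delta(t)=\sum_{j,k}|\alpha_{j,k}(t)-\pi_{j,k}|,\qquad \operatorname{rate}(f)=-\limsup_{t\to\infty}\frac1t\log|f(t)|.$$

Note that $|b(t)-\beta|\le\Delta(t)$. Two features of the initial law govern the rate.

The first is the tail of $S=R(0)+V(0)$. Let $\zeta\in[1,\infty]$ be the radius of convergence of $\mathbb E z^S$, and let

$$\theta(z)=\lambda\Big(1-\frac1z\Big)(1-\beta z),\qquad y_*=\beta^{-1/2},\qquad \sigma=\theta\big(\min(\zeta,y_*)\big).$$

The function $\theta$ increases on $(0,y_*]$ and decreases afterwards. It vanishes at $1$ and $1/\beta$, and $\theta(y_*)=c$.

The second is the distance of $R(0)$ from a Poisson variable. Let

$$\kappa_n=\mathbb E\big[R(0)(R(0)-1)\cdots(R(0)-n+1)\big]-\big(\mathbb ER(0)\big)^n,\qquad m=\inf\{n\ge2:\kappa_n\ne0\}.$$

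Thus $m=2$ unless the variance of $R(0)$ equals its mean. Also, $m=\infty$ exactly when $R(0)$ is Poisson, possibly with mean zero.

When $m\mu\le c$, let $z_i\in(1,y_*]$ solve $\theta(z_i)=i\mu$ for $1\le i\le m$. Set

$$P_0(z)=\frac{(1-\beta)z}{1-\beta z},\qquad P_i(z)=\frac{z_i\,z(z-1)}{\rho(1-\beta z_iz)}\cdot\frac{P_{i-1}(z)-P_{i-1}(z_i)}{z-z_i}\quad(1\le i<m). \tag{2.3}$$

**Theorem 2.1.** *Let $\lambda,\mu,U>0$ and $\vec\alpha(0)\in\Lambda$, and put $v_*=\min(m\mu,\sigma)$. The following hold as $t\to\infty$.*

**(i)** *We have $\Delta(t)\to0$ and $\operatorname{rate}(\Delta)\ge v_*$. If $\zeta\ne1/\beta$ or $m\mu\le c$, then*

$$\operatorname{rate}(\Delta)=v_*.$$

*Under the same condition $\operatorname{rate}(b-\beta)=v_*$, except possibly when $\zeta\le y_*$ and $\theta(\zeta)\in\{\mu,m\mu\}$.*

**(ii)** *Suppose that $m\mu<\sigma$, or that $m\mu=c$ and $\zeta>y_*$. Then $\Delta(t)=O(e^{-m\mu t})$ and*

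$$b(t)-\beta\sim A_m\kappa_m\,e^{-m\mu t},\qquad A_m=\frac{(m-1)P_{m-1}(z_m)}{\rho\,(m-1+P_0(z_m))}>0.$$

**(iii)** *Suppose that $m\mu>c$ and $\zeta>y_*$. Then $t^{3/2}e^{ct}(\vec\alpha(t)-\vec\pi)$ converges in $\ell^1$. For all $\lambda,\mu,U$, there is such an initial law for which the limit is nonzero. If $\mu\neq c$, the limit of $t^{3/2}e^{ct}(b(t)-\beta)$ is also nonzero for that law.*

**(iv)** *Suppose that $\Psi(x)=\mathbb E(S-x)^+$ is positive and regularly varying at infinity. Then*

$$\beta-b(t)\sim\frac{\Psi\big(\lambda(1-\beta)t\big)}{\rho+(1-\beta)^{-2}}.$$

**Remark 2.2.** Equality in (i) needs some restriction, since $\vec\alpha(0)=\vec\pi$ has $\zeta=1/\beta$ and $m=\infty$. In the cases excluded in (i), we do not determine the exact rate of the quantity concerned.

## 3 Proof of Theorem 2.1

We first prove convergence by comparing the station with a copy started empty. We then study the linearized equation for the cars, and expand the law of the station around a Poisson law with the same mean number of reservations. This gives (ii), (iii) and the bound $\operatorname{rate}(\Delta)\ge v_*$. Optimality comes from an analytic continuation, and heavy tails are treated last. The letter $C$ denotes constants independent of $t$.

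### 3.1 Subsidiary processes

Given a continuous $b:[0,\infty)\to[0,1]$, build the tandem from four independent ingredients:

- the initial state;
- a Poisson process of new reservations, of intensity $\lambda b(t)$;
- the travel times;
- a Poisson process $\mathcal N$ of users, of rate $\lambda$.

The tandem does not explode, so its law is the only probability solution of (2.1) with this $b$ prescribed. The tandems driven by $b$ and $\tilde b$ can be coupled to agree on $[0,t]$ outside an event of probability at most $\lambda\int_0^t|b-\tilde b|$. By Picard iteration, exactly one $b$ satisfies $b(t)=\mathbb P(V(t)>0)$. This recovers the unique solution of [6]. Taking expectations, with $r(t)=\mathbb ER(t)$, gives

$$r'=\lambda b-\mu r,\qquad r(t)+\mathbb EV(t)=U. \tag{3.1}$$

Let $(R^0,V^0)$ be the tandem started empty, with the same new reservations and the same users. Then $R^{\rm old}=R-R^0$ counts the initial reservations still present. Given the initial state, it is binomial with parameters $R(0)$ and $e^{-\mu t}$.

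By the marking theorem for Poisson processes, the arrivals $\mathcal N^0$ to $V^0$ are Poisson with intensity

$$\delta(t)=\lambda\mu\int_0^te^{-\mu(t-s)}b(s)\,ds\le\lambda.$$

By the same theorem, $R^0(t)$ is Poisson with mean $\delta(t)/\mu=r(t)-r(0)e^{-\mu t}$, and is independent of $(R^{\rm old}(t),V(t),V^0(t))$.

We have $V\ge V^0$. The excess $W=R^{\rm old}+V-V^0$ starts from $S$. It changes only when a user finds $V^0=0<V$, and then it drops by one. The number of users who have found $V^0=0$ by time $t$ is

$$I(t)=\mathcal N(t)-\mathcal N^0(t)+V^0(t).$$

The process $I$ is independent of $S$, and

$$(S-I(t))^+\le W(t)\le R^{\rm old}(s)+\big(S-I(t)+I(s)\big)^+,\qquad 0\le s\le t. \tag{3.2}$$

The first inequality is clear. For the second, suppose $W(t)>R^{\rm old}(s)$. Then $V>V^0$ throughout $[s,t]$, so $W(t)=W(s)-I(t)+I(s)$.

Finally, the tails $T_k(t)=\mathbb P(V^0(t)\ge k)$ satisfy

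$$T_k'=\delta(t)(T_{k-1}-T_k)-\lambda(T_k-T_{k+1}),\qquad k\ge1, \tag{3.3}$$

$$\frac{\delta(t)}\mu+\sum_{k\ge1}T_k(t)+\mathbb EW(t)=U. \tag{3.4}$$

**Lemma 3.1.** *We have $\Delta(t)\to0$, $\delta(t)\to\lambda\beta$ and $r(t)\to\rho\beta$. Moreover, $\sup_t\mathbb Ey^{V^0(t)}<\infty$ for some $y>1$.*

*Proof.* By Markov's inequality, the station holds at most $2U$ particles at time $t-1$ with probability at least $1/2$. From each of these finitely many states, it is empty at time $t$ with probability bounded below uniformly in $t$. Hence $\bar b=\limsup b(t)<1$, and $\limsup\delta(t)\le\lambda\bar b$.

For any $b_1\in(\bar b,1)$, the queue $V^0$ is dominated after some time $t_1$ by an $M/M/1$ queue of load $b_1$ started from $V^0(t_1)$. That queue is stochastically smaller than $V^0(t_1)$ plus an independent geometric variable. This gives the moment bound, as well as $\limsup T_k\le\bar b^k$. Also $I(t)\to\infty$ almost surely, so (3.2) and dominated convergence give $\mathbb EW(t)\to0$. In particular $b-T_1\to0$.

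Choose $t_n\to\infty$ with $T_1(t_n)\to\bar b$, and suppose that $T_j(t_n)\to\bar b^j$ for $j\le k$. Since $T_k'$ is Lipschitz,

$$T_k(t_n\pm s)\ge T_k(t_n)\pm sT_k'(t_n)-Cs^2.$$

As $T_k(t_n)$ tends to $\limsup T_k$, this forces $T_k'(t_n)\to0$. By (3.3),

$$\delta(t_n)(\bar b^{k-1}-\bar b^k)+\lambda T_{k+1}(t_n)\to\lambda\bar b^k.$$

The upper limits of the two terms are at most $\lambda(\bar b^k-\bar b^{k+1})$ and $\lambda\bar b^{k+1}$, so both terms converge to these bounds. By induction, $\delta(t_n)\to\lambda\bar b$ and $T_k(t_n)\to\bar b^k$ for all $k$. Now (3.4) gives $U=\rho\bar b+\bar b/(1-\bar b)$, that is, $\bar b=\beta$.

The terms $\delta/\mu$ and $T_k$ in (3.4) are dominated by a summable sequence. Their upper limits are at most $\rho\beta$ and $\beta^k$, and these bounds add up to $U$. Hence each term converges to its bound. The law of $(R^0(t),V^0(t))$ therefore tends to $\vec\pi$, and we conclude since $\mathbb P(W(t)>0)\to0$. ∎

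### 3.2 The linearized equation

For $1\le y<1/\beta$, let $X_y$ be the space of sequences $f=(f_k)_{k\ge1}$ with $\|f\|_y=\sum_ky^k|f_k|<\infty$. We set $f_0=0$ and write $\hat f(z)=\sum_kf_kz^k$ and $\Sigma f=\hat f(1)$. Let $\phi_k=(1-\beta)\beta^{k-1}$, so that $\hat\phi=P_0$. Define bounded operators by

$$(Df)_k=f_{k-1}-f_k,\qquad (Kf)_k=\lambda\beta(f_{k-1}-f_k)+\lambda(f_{k+1}-f_k),\qquad Lf=Kf-\mu(\Sigma f)\phi.$$

Then

$$\widehat{Df}(z)=(z-1)\hat f(z),\qquad \widehat{Kf}(z)=-\theta(z)\hat f(z)-\lambda f_1. \tag{3.5}$$

**Lemma 3.2.** *On $X_y$ we have $\|e^{tK}\|\le e^{-\theta(y)t}$. If $y\ne y_*$, we also have $\|e^{tL}\|\le Ce^{-\theta(y)t}$.*

*Proof.* The matrix $e^{tK}$ is nonnegative, so the first bound follows from (3.5) at $z=y$.

Let $\mathcal H$ be the Hilbert space with inner product $\langle f,g\rangle=\sum_k\beta^{-k}f_kg_k$. In the coordinates $\beta^{-k/2}f_k$, the matrix $K$ is symmetric and tridiagonal, with diagonal entries $-\lambda(1+\beta)$ and off-diagonal entries $\lambda\sqrt\beta$. Hence $K\le-c$. Since $\Sigma f=\frac{\beta}{1-\beta}\langle\phi,f\rangle$, the operator $L$ is self-adjoint as well, and

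$$L\le K\le-c\quad\text{on }\mathcal H. \tag{3.6}$$

Duhamel's formula can be written in two ways:

$$e^{tL}f-e^{tK}f=-\mu\int_0^t(\Sigma e^{sK}f)\,e^{(t-s)L}\phi\,ds=-\mu\int_0^t(\Sigma e^{sL}f)\,e^{(t-s)K}\phi\,ds. \tag{3.7}$$

If $y<y_*$, then $\mathcal H\subset X_y$ by Cauchy–Schwarz. So $\|e^{tL}\phi\|_y\le Ce^{-ct}$, and we use the first form. If $y>y_*$, then $X_y\subset\mathcal H$. So $|\Sigma e^{tL}f|\le Ce^{-ct}\|f\|_y$, and we use the second form. In both cases $\theta(y)<c$ gives the bound. ∎

We shall need part of the resolvent of $L$. For $f\in X_y$ and $1<z<\min(y,y_*)$, let

$$w=\int_0^\infty e^{\theta(z)t}e^{tL}f\,dt.$$

The integral converges in $X_{y'}$ for $z<y'<\min(y,y_*)$, and $(L+\theta(z))w=-f$. Taking generating functions at $z$ and at $1$ gives

$$\lambda w_1+\mu P_0(z)\Sigma w=\hat f(z),\qquad \lambda w_1+(\mu-\theta(z))\Sigma w=\Sigma f.$$

Therefore

$$\Sigma w=\frac{\hat f(z)-\Sigma f}{\theta(z)+\mu(P_0(z)-1)},\qquad \lambda w_1=\Sigma f+(\theta(z)-\mu)\Sigma w. \tag{3.8}$$

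For $f=\phi$ the factor $z-1$ cancels, and

$$\Sigma w=Q(z),\qquad\text{where}\quad Q(z)=\frac{z}{\lambda(1-\beta z)^2+\mu z}. \tag{3.9}$$

Let $\mathcal C$ be the class of continuous functions $f$ on $[0,\infty)$, with values in a Banach space, such that $t^{3/2}e^{ct}f(t)$ converges in norm. This class is stable under convolution: split the integral at $t/2$ and use dominated convergence on each half.

**Lemma 3.3.** *If $y>y_*$, the map $t\mapsto e^{tL}$, with values in the operators from $X_y$ to $X_1$, belongs to $\mathcal C$. Moreover, $\lim t^{3/2}e^{ct}\,\Sigma e^{tL}\phi\ne0$.*

*Proof.* The sine transform diagonalizes the symmetric form of $K$, which gives

$$(e^{tK})_{kl}=\frac2\pi\,\beta^{(k-l)/2}e^{-ct}\int_0^\pi e^{-2\lambda\sqrt\beta\,(1-\cos\omega)t}\sin k\omega\,\sin l\omega\,d\omega.$$

Rescaling $\omega$ by $t^{-1/2}$ shows that $t^{3/2}e^{ct}(e^{tK})_{kl}$ converges and is bounded by $Ckl\beta^{(k-l)/2}$. After multiplication by $y^{-l}$, this bound is summable in $(k,l)$. So $e^{tK}$ belongs to $\mathcal C$ as an operator from $X_y$ to $X_1$.

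By (3.6) and the spectral theorem, $\Sigma e^{tL}\phi=\int e^{-\xi t}\nu(d\xi)$ for a finite positive measure $\nu$ on $[c,\infty)$. By (3.9),

$$\int\frac{\nu(d\xi)}{\xi-\theta(z)}=Q(z),\qquad1<z<y_*.$$

On this interval $\sqrt{c-\theta(z)}=\sqrt{\lambda/z}\,(1-z/y_*)$, and the right side is analytic with a simple zero at $y_*$. The function $Q$ is analytic at $y_*$, and $(1/Q)'(y_*)=\lambda(\beta^2-\beta)\ne0$. Hence, for $\gamma$ in a complex neighbourhood of $c$ slit along $[c,\infty)$,

$$\int\frac{\nu(d\xi)}{\xi-\gamma}=\sum_{n\ge0}a_n(c-\gamma)^{n/2},$$

with real $a_n$ and $a_1\ne0$. By Stieltjes inversion, $\nu$ has a density near $c$, equivalent to $\pi^{-1}|a_1|\sqrt{\xi-c}$. Thus $\Sigma e^{tL}\phi$ belongs to $\mathcal C$, with a nonzero limit.

Applying $\Sigma$ to the first form of (3.7) shows that $\Sigma e^{tL}$ belongs to $\mathcal C$. The second form then gives the same for $e^{tL}$. ∎

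### 3.3 A triangular differential system

In this subsection and the next, assume $\zeta>1$ and let $1<y<\min(\zeta,1/\beta)$.

The number of particles at time $t$ differs from $S$ by at most a Poisson variable independent of $S$. Hence (2.2) holds for $|x|,|z|<\zeta$, with all series converging locally uniformly in $(x,z,t)$. This justifies the differentiations in $X_y$ below.

Define sequences $g^n(t)$ by the Poisson–Charlier expansion

$$H(x,z,t)=e^{-r(t)(x-1)}F(x,z,t)=\sum_{n\ge0}\sum_{k\ge1}g_k^n(t)\,(x-1)^nz^{k-1}.$$

By the independence of $R^0(t)$,

$$H(x,z,t)=e^{-r(0)e^{-\mu t}(x-1)}\,\mathbb E\big[x^{R^{\rm old}(t)}z^{V(t)}\big]. \tag{3.10}$$

Choose $a>0$ with $(1+a)y<\zeta$. Bounding (3.10) coefficient by coefficient, and using $V(t)\le S+\mathcal N^0(t)$, we get

$$\sum_n(ae^{\mu t})^n\|g^n(t)\|_y\le ye^{ar(0)}\,\mathbb E\big[(1+a)^{R(0)}y^S\big]\,\mathbb Ey^{\mathcal N^0(t)}\le Ce^{\lambda(y-1)t}. \tag{3.11}$$

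Taking $z=1$ in (3.10) gives $\Sigma g^n(t)=p_ne^{-n\mu t}$, where $\sum_np_n\xi^n=e^{-r(0)\xi}\,\mathbb E(1+\xi)^{R(0)}$. By the definition of $m$,

$$p_0=1,\qquad p_n=0\ \ (1\le n<m),\qquad p_m=\kappa_m/m!\ \ (\text{if }m<\infty). \tag{3.12}$$

Introduce the centred tails

$$q_k^n=\sum_{l>k}g_l^n-p_ne^{-n\mu t}\beta^k,\qquad\text{so that}\qquad g^n=Dq^n+p_ne^{-n\mu t}\phi.$$

They lie in $X_y$ because $y>1$. Write $u=q^0$. Then $u_k=\mathbb P(V(t)\ge k)-\beta^k$, and in particular $u_1=b-\beta$. Set $\varepsilon(t)=\mu r(t)-\lambda\beta$. By (3.1) we have $\varepsilon=-\mu\Sigma u$, and $\varepsilon(t)\to0$ by Lemma 3.1.

From (2.2) and (3.1),

$$\partial_tH=\mu r(t)(z-1)H+\mu(z-x)\,\partial_xH-\lambda\Big(1-\frac1z\Big)\big(H-H(x,0,t)\big).$$

Write $z-x=(z-1)-(x-1)$, extract the coefficient of $(x-1)^n$, and sum the coefficients of $z^l$ over $l\ge k$. For $k\ge1$ this gives

$$\Big(\frac d{dt}+n\mu\Big)q_k^n=\mu r\,g_k^n-\lambda g_{k+1}^n+(n+1)\mu\,g_k^{n+1}.$$

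Since $\beta\phi_k=\phi_{k+1}$, it can be rewritten as

$$(q^n)'=(K-n\mu+\varepsilon D)q^n+\varepsilon p_ne^{-n\mu t}\phi+(n+1)\mu\,g^{n+1}. \tag{3.13}$$

For $n=0$ this is

$$u'=(L+\varepsilon D)u+\mu g^1. \tag{3.14}$$

**Lemma 3.4.** *Let $0\le\gamma\le m\mu$ and $\gamma<\mu+\theta(y)$. For each $n\ge1$, $e^{\gamma t}g^n(t)$ has a limit $\bar g^n$ in $X_y$. These limits vanish if $\gamma<m\mu$. If $\gamma=m\mu$, then $\bar g^m=p_m\phi$, and for $1\le n<m$ there is $\bar q^n\in X_y$ with*

$$\bar g^n=D\bar q^n,\qquad (K+(m-n)\mu)\bar q^n=-(n+1)\mu\,\bar g^{n+1}. \tag{3.15}$$

*In both cases,*

$$\big\|\vec\alpha(t)-\operatorname{Poisson}(r(t))\otimes\operatorname{Law}(V(t))\big\|_{\ell^1}=O(e^{-\gamma t}). \tag{3.16}$$

*Proof.* By (3.11), the limit exists and is zero for all large $n$. Suppose it exists at level $n+1$, where $n\ge1$. The middle term of (3.13) is $o(e^{-\gamma t})$, by (3.12). Lemma A.1, with $B=K-n\mu$, shows that $e^{\gamma t}q^n(t)$ tends to

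$$\bar q^n=(n+1)\mu\,(n\mu-\gamma-K)^{-1}\bar g^{n+1}.$$

Hence $\bar g^n$ exists. It equals $D\bar q^n$, except when $n=m$ and $\gamma=m\mu$, where it equals $D\bar q^m+p_m\phi$. Downward induction gives the assertions on the limits.

For (3.16), use the $\ell^1$ norm of the Taylor coefficients at the origin. Multiplication by $e^{r(t)(x-1)}$ does not increase this norm, and multiplication by $x-1$ at most doubles it. So the left side of (3.16) is at most $\sum_{n\ge1}2^n\|g^n(t)\|_1$. Each term is $O(e^{-\gamma t})$. By (3.11), so is the sum over $n\ge n_0$ when $n_0$ is large enough. ∎

### 3.4 Speed of convergence

Lemmas 3.2, 3.4 and A.1, applied to (3.14), give

$$\|u(t)\|_y=o(e^{-\gamma t})\qquad\text{if } y\ne y_*\text{ and }0\le\gamma<\min(m\mu,\theta(y)). \tag{3.17}$$

The product measure in (3.16) has Poisson parameter $\rho\beta-\Sigma u$. Its second marginal is $\phi+Du$, up to a shift of index. It is thus a differentiable $\ell^1$-valued function of $u\in X_1$, equal to $\vec\pi$ at $u=0$. Its derivative there is injective, because $D$ is.

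Letting $y$ increase to $\min(\zeta,y_*)$ in (3.16) and (3.17), we obtain $\operatorname{rate}(\Delta)\ge v_*$. When $\zeta=1$, this inequality is trivial.

When $\zeta>y_*$ and $m\mu\ge c$, we choose $y>y_*$ so close to $y_*$ that $\theta(y)>\max(c-\mu,c/2)$, and we write

$$u(t)=e^{tL}u(0)+\int_0^te^{sL}f(t-s)\,ds,\qquad f=\varepsilon Du+\mu g^1. \tag{3.18}$$

In this case $\|\varepsilon Du\|_y\le C\|u\|_y^2$ has rate greater than $c$, by (3.17).

*Proof of (ii).* We apply Lemma 3.4 with $\gamma=m\mu$, and claim that

$$e^{m\mu t}u(t)\to w=\mu\int_0^\infty e^{m\mu s}e^{sL}\bar g^1\,ds\quad\text{in }X_1.$$

If $m\mu<\sigma$, take $z_m<y<\min(\zeta,y_*)$ and apply Lemma A.1 to (3.14). If $m\mu=c$ and $\zeta>y_*$, use (3.18), Lemma 3.3 and dominated convergence. In that case (3.8) also extends to $z=y_*$, by dominated convergence. The claim and (3.16) give $\Delta(t)=O(e^{-m\mu t})$.

It remains to compute $w_1$. Let $\Gamma_n$ be the generating function of $\bar g^n$, and let $i=m-n$. Take generating functions in (3.15), and eliminate $\bar q^n_1$ by evaluating at $z=z_i$. This gives

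$$\Gamma_n(z)=(n+1)\mu\,(z-1)\,\frac{\Gamma_{n+1}(z)-\Gamma_{n+1}(z_i)}{\theta(z)-\theta(z_i)}.$$

Now $\theta(z)-\theta(z_i)=\lambda(z-z_i)(1-\beta z_iz)/(z_iz)$ and $\Gamma_m=\kappa_mP_0/m!$. Comparing with (2.3), we find $\Gamma_n=\kappa_mP_{m-n}/n!$. Formula (3.8), with $z=z_m$, $f=\mu\bar g^1$ and $\Sigma f=0$, yields $w_1=A_m\kappa_m$.

For positivity, consider the nonconstant power series in $z-1$ that have nonnegative coefficients and radius greater than $y_*-1$. The function $P_0$ is one of them. Since $z_i>1$, the divided difference in (2.3) turns such a series into a nonzero series with nonnegative coefficients, without reducing the radius. The prefactor in (2.3) is also one of these series, because $\beta z_iy_*<1$ for $i<m$. By induction so is every $P_i$, and hence $A_m>0$. ∎

*Proof of (iii).* Lemma 3.4 now applies with some $\gamma\in(c,m\mu)$. So the function $f$ in (3.18) decays at a rate greater than $c$, and belongs to $\mathcal C$. By Lemma 3.3, $t^{3/2}e^{ct}u(t)$ has a limit $\bar u$ in $X_1$. By (3.16) and the differentiability noted above, $t^{3/2}e^{ct}(\vec\alpha(t)-\vec\pi)$ converges in $\ell^1$. Its limit is nonzero if $\bar u\neq0$.

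For the example, take a small $\eta>0$. Let $R(0)$ be Poisson with mean $\rho\beta-\eta$. Let $V(0)$ be the sum of a geometric variable of ratio $\beta$ and a Bernoulli variable of mean $\eta$, the three variables being independent. Then $\zeta=1/\beta$, $m=\infty$ and $u(0)=\eta\phi$.

By the marking theorem, $R(t)$ and $V(t)$ remain independent, so $g^1_k=\operatorname{Cov}(R(t),\mathbf 1_{\{V(t)=k-1\}})=0$. Fix $\gamma\in(c/2,\theta(y))$ and put $J(t)=\sup_{s\le t}e^{\gamma s}\|u(s)\|_y$. By (3.18) and Lemma 3.2, $J\le C\eta+CJ^2$, with $C$ independent of $\eta$. By continuity, $J\le2C\eta$ for small $\eta$. Thus $\|f(t)\|_y=O(\eta^2e^{-2\gamma t})$, and Lemma 3.3 gives

$$\Sigma\bar u=\eta\lim_{t\to\infty}t^{3/2}e^{ct}\,\Sigma e^{tL}\phi+O(\eta^2)\ne0.$$

Finally, (3.1) gives $\Sigma u(t)=\int_t^\infty(\mu\Sigma u+\lambda u_1)\,ds$. Hence $\lambda\bar u_1=(c-\mu)\Sigma\bar u$, which is nonzero when $\mu\ne c$. ∎

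### 3.5 Optimality of the rate

The next lemma holds for every initial law in $\Lambda$. It uses Pringsheim's theorem [7, Theorem IV.6]: a power series with nonnegative coefficients and finite radius $\zeta$ is singular at the point $\zeta$.

**Lemma 3.5.** *Let $\Delta_0(t)=\sum_j|\alpha_{j,0}(t)-\pi_{j,0}|$. If $\operatorname{rate}(\Delta_0)>\sigma$, then $\zeta=1/\beta$.*

*Proof.* We first show that, for every $Y>1$, $F(Y,0,t)$ is bounded for large $t$. Suppose $p=e^{-\mu t}<1/Y$, and let $\xi=(1-p)/(1-Yp)>1$, so that $Yp+(1-p)/\xi=1$. On $\{V(t)=0\}$ we have $R(0)-R^{\rm old}(t)\le\mathcal N(t)$. Hence

$$F(Y,0,t)\le\mathbb EY^{R^0(t)}\;\mathbb E\xi^{\mathcal N(t)}\;\mathbb E\Big(Yp+\frac{1-p}\xi\Big)^{R(0)}\le e^{\rho(Y-1)+\lambda t(\xi-1)}.$$

This is bounded, because $\xi-1=O(e^{-\mu t})$.

Fix $\gamma$ with $\sigma<\gamma<\operatorname{rate}(\Delta_0)$, and let $F_0(z)=(1-\beta)e^{\rho\beta(z-1)}$. For $|z|\le2/\beta$, $0<\eta<1$ and $Y=(2/\beta)^{1/\eta}$, Hölder's inequality gives

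$$|F(z,0,t)-F_0(z)|\le\Delta_0(t)^{1-\eta}\big(F(Y,0,t)+F_0(Y)\big)^\eta.$$

For small $\eta$, this is at most $Ce^{-\gamma t}$ after some time $t_0$. In particular $b(t)-\beta=O(e^{-\gamma t})$, and we may define

$$\varphi(z,t)=\exp\Big(\theta(z)t+\lambda(z-1)\int_t^\infty(b(s)-\beta)\,ds\Big).$$

Then $\varphi(z,t)F(z,0,t)=e^{\theta(z)t}\big(F_0(z)+\mathcal E(z,t)\big)$. For $t\ge t_0$, the function $\mathcal E(\cdot,t)$ is holomorphic in $|z|<2/\beta$ and bounded there by $Ce^{-\gamma t}$.

Let $G(z,t)=F(z,z,t)$. By (2.2),

$$\partial_t(\varphi G)=\lambda(1-1/z)\,\varphi\,F(z,0,t).$$

For $0<z<1$ we have $\theta(z)<0$, so $\varphi G\to0$. Integrating over $[t_0,\infty)$ gives

$$\varphi(z,t_0)\,G(z,t_0)=\frac{e^{\theta(z)t_0}F_0(z)}{1-\beta z}-\lambda\Big(1-\frac1z\Big)\int_{t_0}^\infty e^{\theta(z)t}\mathcal E(z,t)\,dt. \tag{3.19}$$

The integral is holomorphic on $\{0<|z|<2/\beta,\ \operatorname{Re}\theta(z)<\gamma\}$. This open set contains the segment $(0,\min(\zeta,1/\beta)]$, on which $\theta\le\sigma$. The series $G(\cdot,t_0)$ has radius $\zeta$, since $R(t_0)+V(t_0)$ differs from $S$ by at most a Poisson variable independent of $S$.

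If $\zeta<1/\beta$, then (3.19) continues $G(\cdot,t_0)$ through $\zeta$, against Pringsheim's theorem. If $\zeta>1/\beta$, the left side of (3.19) is regular at $1/\beta$, while the right side has a pole there. Hence $\zeta=1/\beta$. ∎

*Proof of (i) for $\Delta$.* If $\zeta\ne1/\beta$, Lemma 3.5 gives $\operatorname{rate}(\Delta)\le\sigma$. This settles the case $\zeta=1$. It remains to show that $\operatorname{rate}(\Delta)\le m\mu$ when $\zeta>1$ and $m<\infty$. By (3.12), for fixed $x\in[0,1]$,

$$\log F(x,1,t)=r(t)(x-1)+p_m(x-1)^me^{-m\mu t}+o(e^{-m\mu t}).$$

Therefore

$$\log F(0,1,t)-2\log F(\tfrac12,1,t)\sim(-1)^m(1-2^{1-m})\,p_m\,e^{-m\mu t}.$$

The left side vanishes at $\vec\pi$ and is $O(\Delta(t))$, which gives the bound. ∎

*Proof of (i) for $b$, when $\zeta>1$.* Clearly $\operatorname{rate}(b-\beta)\ge v_*$. In view of (ii) and of the excluded cases, we may assume $\sigma<m\mu$. The hypothesis then implies $\zeta\ne1/\beta$.

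Suppose that $\operatorname{rate}(b-\beta)>\sigma$. By (3.1),

$$(e^{\mu t}\varepsilon)'=\lambda\mu\,e^{\mu t}(b-\beta).$$

If $\mu>\sigma$, integration over $[0,t]$ gives $\operatorname{rate}(\varepsilon)>\sigma$. If $\mu\le\sigma$, then $e^{\mu t}\varepsilon(t)\to0$. Indeed, this follows from (3.17) when $\mu<\sigma$. When $\mu=\sigma$, we have $\zeta>y_*$ by assumption, and it follows from the proof of (iii). Integration over $[t,\infty)$ then gives $\operatorname{rate}(\varepsilon)>\sigma$ again.

For $y$ close to $\min(\zeta,y_*)$, (3.16) holds with some $\gamma>\sigma$. It gives

$$\Delta_0(t)\le C\big(|b(t)-\beta|+|\varepsilon(t)|+e^{-\gamma t}\big).$$

So $\operatorname{rate}(\Delta_0)>\sigma$, which contradicts Lemma 3.5. ∎

### 3.6 Heavy tails

Fix $1<y<y_*$. Let $u_k^0=T_k-\beta^k$ and $\varepsilon^0=\delta-\lambda\beta$. By (3.4), $\varepsilon^0=-\mu(\Sigma u^0+\mathbb EW)$. Since $V^0\le\mathcal N^0$, equation (3.3) holds in $X_y$ for every initial law. It reads

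$$(u^0)'=(K+\varepsilon^0D)u^0+\varepsilon^0\phi=(L+\varepsilon^0D)u^0-\mu\,\mathbb EW(t)\,\phi. \tag{3.20}$$

*Proof of (i) for $b$, when $\zeta=1$.* Suppose that $b-\beta$ has a positive rate. Then so does $\varepsilon^0$. By Lemma A.1 and the first form of (3.20), so does $\|u^0\|_y$, and hence so does $\mathbb EW$. But (3.2), the bound $I\le\mathcal N$ and Jensen's inequality give

$$\mathbb EW(t)\ge\mathbb E(S-\lambda t)^+\ge\mathbb P(S\ge\lambda t+1).$$

This forces $\zeta>1$, a contradiction. ∎

*Proof of (iv).* Let $h=\lambda(1-\beta)$. By Lemma 3.1, $\mathbb EI(t)\sim ht$. By (3.2) and Jensen's inequality,

$$\mathbb EW(t)\ge\Psi(\mathbb EI(t))\sim\Psi(ht).$$

Fix $0<\eta<1/2$. Chernoff bounds for the increments of $\mathcal N$ and $\mathcal N^0$, together with the moment bound of Lemma 3.1, show that

$$\mathbb P\big(I(t)-I(\eta t)<(1-2\eta)ht\big)$$

decays exponentially. Apply (3.2) with $s=\eta t$, using the independence of $I$ and $S$. For some $\eta'>0$,

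$$\mathbb EW(t)\le\Psi\big((1-2\eta)ht\big)+O(e^{-\eta't}),\qquad \mathbb P(W(t)>0)\le\mathbb P\big(S>(1-2\eta)ht\big)+O(e^{-\eta't}).$$

Letting $\eta\to0$ in the first bound gives $\mathbb EW(t)\sim\Psi(ht)$, by regular variation. Since $\mathbb P(S>2x)\le\Psi(x)/x$, the second bound gives

$$0\le b(t)-T_1(t)\le\mathbb P(W(t)>0)=o(\Psi(ht)).$$

Apply Lemma A.1 to the second form of (3.20), with $\chi(t)=\Psi(ht)$ and $\gamma=0$. Then let $z\downarrow1$ in (3.8) and (3.9). We obtain

$$\frac{T_1(t)-\beta}{\Psi(ht)}\to-\mu\int_0^\infty(e^{sL}\phi)_1\,ds=-\frac{1-\mu Q(1)}\rho=-\frac1{\rho+(1-\beta)^{-2}}.$$

This proves (iv), and with it Theorem 2.1. ∎

## 4 Two consequences

### 4.1 Light tails: a faster convergence

Suppose $\zeta>y_*$. Points (ii) and (iii) together give

$$\Delta(t)=O\big(e^{-m\mu t}+t^{-3/2}e^{-ct}\big)=o(e^{-vt}).$$

This improves (1.1) for all $\lambda,\mu,U$. It bounds the whole law and allows cars to be present initially. If the initial law has finite support, point (i) shows that both $\Delta$ and $b-\beta$ have rate exactly $\min(m\mu,c)$.

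### 4.2 Heavier tails: a slower convergence

If $\sigma<v$, point (i) gives $\operatorname{rate}(b-\beta)=\sigma$. So (1.1) fails without a tail assumption, even when all particles are initially reservations.

As an illustration, take $\lambda=32$, $\mu=3$ and $U=3$. Then $\beta=1/4$, $c=8$ and $v=3$. With $V(0)=0$, Theorem 2.1 gives the following exact rates for $\Delta$ and $b-\beta$.

| Law of $R(0)$ | $m$ | $\zeta$ | Rate |
|---|---|---|---|
| Poisson with mean $3$ | $\infty$ | $\infty$ | $8$ |
| Constant, equal to $3$ | $2$ | $\infty$ | $6$ |
| Geometric on $\{0,1,\dots\}$ with mean $3$ | $2$ | $4/3$ | $16/3$ |
| $0$ with probability $4/7$, otherwise geometric on $\{0,1,\dots\}$ with mean $7$ | $2$ | $8/7$ | $20/7$ |

## Appendix A. Linear equations with time-dependent coefficients

The following statement is of a standard kind. We include its proof for completeness.

**Lemma A.1.** *Let $B$ be a bounded operator on a Banach space, with $\|e^{tB}\|\le Ce^{-\omega t}$. Let $B(t)$ be norm-continuous and converge to $B$ in norm. Let $\chi$ be positive and continuous on $[0,\infty)$, with $\chi(t+s)/\chi(t)\to e^{-\gamma s}$ locally uniformly in $s$, where $0\le\gamma<\omega$. Suppose that $u'=B(t)u+f(t)$, where $f$ is continuous and $f(t)/\chi(t)\to\bar f$. Then*

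$$\frac{u(t)}{\chi(t)}\to\int_0^\infty e^{\gamma s}e^{sB}\bar f\,ds=-(B+\gamma)^{-1}\bar f.$$

*Proof.* Fix $\gamma<\gamma'<\omega'<\omega$, and let $\Phi(t,s)$ be the propagator of $B(\cdot)$. Duhamel's formula and Gronwall's lemma give

$$\|\Phi(t,s)\|\le C\exp\Big(-\omega(t-s)+C\int_s^t\|B(\tau)-B\|\,d\tau\Big)\le C'e^{-\omega'(t-s)}.$$

They also give $\Phi(t,t-s)\to e^{sB}$ for each fixed $s$. Applying the hypothesis on $\chi$ over successive unit intervals yields $\chi(t-s)\le C''e^{\gamma's}\chi(t)$ for $0\le s\le t$. Now

$$\frac{u(t)}{\chi(t)}=\frac{\Phi(t,0)u(0)}{\chi(t)}+\int_0^t\Phi(t,t-s)\,\frac{f(t-s)}{\chi(t-s)}\,\frac{\chi(t-s)}{\chi(t)}\,ds.$$

The first term tends to zero, and dominated convergence applies to the second. ∎
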